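\documentclass[11pt]{article}

\usepackage[american]{babel}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}

\title{A short proof of the connectedness property of\\ union-free generic sets of partial orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bfseries Abstract}\quad
This note gives a short, self-contained proof that every union-free generic set of $m\geq 3$ partial orders has a union-free generic subset of size $m-1$. The proof needs no case distinction. We move through the hull of the given set, changing one pair at a time, until we first enter the hull of a proper subset. That subset is the required one.

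\section{Introduction}

Union-free generic (ufg) sets were introduced by \citet{isipta}. In their depth function for partial orders, these sets play the role that simplices play in the simplicial depth. The computation of this depth is shortened by the \textit{connectedness} property: every ufg set with at least three members arises from a smaller ufg set by adding one partial order.

A first argument for this property was given by \citet{note}. It starts from an order $q$ that lies in the hull of the ufg set but in the hull of no proper subset. It assigns distinguishing attributes of two kinds to the members of the set and splits into two cases according to the kinds that occur. In the harder case, one member is selected for removal, and pairs are deleted from $q$ in order to make this member dispensable while all others remain necessary. A corrigendum to that note shows that the selection can fail, and refers to \citet{ijar} for a corrected proof. According to the corrigendum, on whose summary we rely here, the correction also takes into account which members are needed for pairs forced by transitivity, and passes to a suitable suborder of $q$ when no member can be removed.

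Our aim is a proof without this bookkeeping. From \citet{note} we keep two ideas: certifying a ufg set by a single order, and modifying this order pair by pair. The difference is that we do not select the member to be removed. We observe that a change of one pair, whether an insertion or a deletion, can make at most one member dispensable. Therefore \emph{any} path through the hull will do, provided that we stop at the first moment at which a member becomes dispensable. Distinguishing attributes, the two cases and the analysis of pairs forced by transitivity are then unnecessary. All we need to know about partial orders is that such paths exist. This is classical, see \citet{bogart} and \citet{doignon}, and we include the few lines that prove it.

Section~\ref{sec:prelim} fixes the notation for partial orders, and Section~\ref{sec:ufg} recalls the ufg sets. The theorem and its proof are in Section~\ref{sec:main}.

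\section{Preliminaries: Partially ordered sets}\label{sec:prelim}

Throughout, $\Xcal$ is a finite nonempty set, and a \textit{pair} is an element of $\Xcal\times\Xcal$.

\begin{definition}[Partial order, covering pair]
A \textbf{partial order} on $\Xcal$ is a reflexive, antisymmetric and transitive set of pairs. We write $\Pcal$ for the set of these orders. A pair $(a,b)\in q$ with $a\neq b$ is a \textbf{covering pair} of $q\in\Pcal$ if no $c\in\Xcal\setminus\{a,b\}$ satisfies $(a,c),(c,b)\in q$.
\end{definition}

Recall that $q$ is the smallest partial order containing all covering pairs of $q$. Indeed, for $(a,b)\in q$, the consecutive elements of a longest chain from $a$ to $b$ form covering pairs.

\section{Generic and union-free sets}\label{sec:ufg}

We work with the closure operator of \citet{ipmu}. The \textbf{hull} of a nonempty set $A\subseteq\Pcal$ is
\[
\gamma(A)=\Bigl\{q\in\Pcal \Bigm| \bigcap_{p\in A}p\subseteq q\subseteq\bigcup_{p\in A}p\Bigr\},
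\]
and $\gamma(\emptyset)=\emptyset$. Clearly $A\subseteq\gamma(A)$, and $A\subseteq B$ implies $\gamma(A)\subseteq\gamma(B)$.

Say that two orders \textbf{agree} on a pair if both contain it or neither does. The two inclusions above state that each pair outside $q$ is missing from some member of $A$, and that each pair in $q$ is present in some member of $A$. Thus, for $q\in\Pcal$,
\begin{equation}\label{eq:agree}
q\in\gamma(A)\iff\text{on each pair, $q$ agrees with at least one member of $A$.}
\end{equation}

\begin{definition}[Ufg set, \citealp{isipta}]
A set $P\subseteq\Pcal$ is \textbf{union-free generic}, or a \textbf{ufg set}, if
\begin{enumerate}
\item[(C1)] $P\subsetneq\gamma(P)$, and
\item[(C2)] $\gamma(A_1)\cup\dots\cup\gamma(A_\ell)\neq\gamma(P)$ whenever $A_1,\dots,A_\ell$ are proper subsets of $P$.
\end{enumerate}
\end{definition}

\section{The connectedness property}\label{sec:main}

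We state the theorem, prepare it with one lemma, and then prove it directly from (C1) and (C2).

\subsection{Statement of the main theorem}

The following is Theorem~1 of \citet{note}.

\begin{theorem}[Connectedness of ufg sets]\label{thm:main}
Every ufg set $Q=\{p_1,\dots,p_m\}$ of size $m\geq3$ contains a ufg set $R$ of size $m-1$.
\end{theorem}

The member to be removed cannot be arbitrary. Omitting reflexive pairs, consider on $\{a,b,c,d\}$ the orders $p_1=\{(a,b)\}$, $p_2=\{(b,c)\}$, $p_3=\{(a,c)\}$ and $p_4=\{(a,d)\}$. They form a ufg set, since their union is a partial order that lies in the hull of no proper subset. But no order in $\gamma(\{p_1,p_2,p_4\})$ contains both $(a,b)$ and $(b,c)$. Hence this hull equals $\gamma(\{p_1,p_4\})\cup\gamma(\{p_2,p_4\})$, and $\{p_1,p_2,p_4\}$ violates (C2).

\subsection{A preparatory definition and lemma}

\begin{definition}[Neighbors, path]
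Two partial orders are \textbf{neighbors} if they agree on all pairs except exactly one. A \textbf{path} is a finite sequence of partial orders in which consecutive terms are neighbors.
\end{definition}

\begin{lemma}\label{lem:path}
Let $A\subseteq\Pcal$ be nonempty. Any two orders in $\gamma(A)$ are joined by a path within $\gamma(A)$.
\end{lemma}

\begin{proof}
It suffices to join each $q\in\gamma(A)$ to the partial order $s=\bigcap_{p\in A}p$. If $q\neq s$, then $s\subsetneq q$, so some covering pair $(a,b)$ of $q$ is not in $s$. Delete it from $q$. The result is still reflexive and antisymmetric. It is also transitive, since a violation would require an element strictly between $a$ and $b$ in $q$. As it lies between $s$ and $q$, it belongs to $\gamma(A)$. After finitely many such deletions we reach $s$.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
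The set
\[
U=\bigcup_{j=1}^m\gamma(Q\setminus\{p_j\})
\]
is a nonempty subset of $\gamma(Q)$, and it is a proper subset by (C2). By Lemma~\ref{lem:path}, there are therefore neighbors $q\in\gamma(Q)\setminus U$ and $r\in U$. Let $e$ be the pair on which they differ. By \eqref{eq:agree}, some $p_i$ agrees with $q$ on $e$. We show that $R=Q\setminus\{p_i\}$ is a ufg set.

First,
\begin{equation}\label{eq:key}
r\notin\gamma(Q\setminus\{p_j\})\qquad\text{for every } j\neq i.
\end{equation}
Otherwise $q$ would agree with a member of $Q\setminus\{p_j\}$ on each pair: on $e$ because $p_i$ is such a member, and on every other pair because $r$ does. By \eqref{eq:agree}, this contradicts $q\notin U$.

Since $r\in U$, it follows from \eqref{eq:key} that $r\in\gamma(R)$. Every proper subset of $R$ is contained in $Q\setminus\{p_j\}$ for some $j\neq i$, so by \eqref{eq:key} its hull does not contain $r$. This proves (C2) for $R$. Finally, $r\notin R$: as $|R|\geq2$, the set $\{r\}$ would otherwise be a proper subset of $R$ whose hull contains $r$. This proves (C1).
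\end{proof}

The three remarks below are not needed for the theorem.

\begin{remark}[The example of the corrigendum]
The original argument fails for $p_1=\{(a,b),(a_1,c_1)\}$, $p_2=\{(a_1,b_1)\}$ and $p_3=\{(b_1,c_1)\}$, starting from the order $p_1\cup p_2\cup p_3$. Deleting $(a,b)$ does not make $p_1$ dispensable, because $(a_1,c_1)$ remains. In our proof this only means that the path has not yet entered $U$. If we next delete the covering pair $(a_1,b_1)$, it does enter $U$, and we obtain $R=\{p_1,p_3\}$.
\end{remark}

\begin{remark}[Keeping a prescribed member]
For any given $p\in Q$, one can even achieve $p\in R$. Fix $q_0\in\gamma(Q)\setminus U$. Lemma~\ref{lem:path} gives a path from $q_0\notin U$ to $p\in U$ within $\gamma(\{q_0,p\})\subseteq\gamma(Q)$. In the proof, take $q$ and $r$ on this path. Since $q_0\in\gamma(Q)\setminus\gamma(Q\setminus\{p\})$, there is a pair $f$ on which $p$ is the only member of $Q$ that agrees with $q_0$. As $r\in\gamma(\{q_0,p\})$, also $r$ agrees with $q_0$ on $f$. Hence $r\notin\gamma(Q\setminus\{p\})$, whereas $r\in\gamma(R)$, so the removed member is not $p$. In particular, $Q$ has at least two ufg subsets of size $m-1$.
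\end{remark}

\begin{remark}[Other families]
The order axioms entered only through Lemma~\ref{lem:path}. Theorem~\ref{thm:main} therefore remains true if $\Pcal$ is replaced by any family of relations on $\Xcal$ that is \textit{well-graded} in the sense of \citet{doignon}. This means that any two members $p,p'$ that differ on $k$ pairs are joined within the family by $k$ changes of a single pair. Such a path stays between $p\cap p'$ and $p\cup p'$, and hence within every hull that contains $p$ and $p'$.
\end{remark}

\end{document}
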